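# Sector-Constrained Phasing of Nearly Full Objects with a q-Level Mask Has Optimal Failure Exponent max(1, q − 3/2)

Claude

*Autonomous unpublished manuscript*

Uniqueness of the fixed point of the Difference Map, read out in the object domain, is analyzed for one random mask with $q$ phase levels. The objects are $n\times n$ arrays with values in a sector of opening strictly between $0$ and $\pi$ and with no zeros apart from at most 18 blank rows. Over all fixed sets of $q$ levels and all mask distributions, the best worst-case failure probability is proved to be $n^{-(\gamma_q+o(1))n}$, where $\gamma_q=\max(1,q-3/2)$. Masks with independent, identically distributed pixels do not attain it. For a failure probability exponentially small in the number of pixels, order $n$ levels are necessary and sufficient.

OCIS codes: (100.5070) Phase retrieval; (170.1630) Coded aperture imaging.

## 1. Introduction

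Phase retrieval asks for an object given only the modulus of its Fourier transform. The answer is generally ambiguous, and the ambiguities appear as false fixed points of iterative schemes such as the Difference Map [3, 4].

A random mask removes them with high probability. Fannjiang [1], building on [2], treats rank-2 objects in a sector and one mask with independent, continuous, uniform phases. The probability of a false solution is then exponentially small in the number $S$ of nonzero pixels. Continuity of the phases is used to make the $z$-transform of the masked object irreducible almost surely. An etched plate or a light modulator, however, has finitely many levels.

It is remarked in [7] that the irreducibility argument has an analogue for discrete phases. Bary-Soroker and Kozma [11] bound by $O(n^32^{-n})$ the probability that an $n\times n$ array of random signs has a $z$-transform reducible over the rationals. Discrete masks also appear in [8–10], where many patterns are measured and the bounds concern the number of patterns.

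In the present work we ask how much of the guarantee in [1] survives quantization when both the levels and the joint distribution of the mask may be designed. For sectors of positive opening we prove a lower bound on the worst-case failure probability that holds for every design (Theorem 1). With a fixed number of levels it is only polynomially small in $S$ for some rank-2 objects. For nearly full objects and openings below $\pi$, a mask with correlated pixels attains the exponent of the lower bound (Theorem 2). We also find the rate for the usual independent mask and objects without zeros (Theorem 3). For even $n$, this replaces the bound of [11] by an asymptotic formula.

As in [1], the subject is exact uniqueness. The false solutions constructed below lie close to the object, and no claim is made about stability.

## 2. Mask-aided phase retrieval with quantized phases

Let $\mathcal N=\{0,\dots,n-1\}^2$. An *object* is a function $f$ on $\mathcal N$ with values in a closed sector of opening $\sigma\in[0,\pi]$. In the notation of [1], $\sigma=(a+b)\pi$. After a constant rotation the sector is $|\arg x|\le\sigma/2$, together with $0$.

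The object has *rank 2* if its support is not contained in a line. It is *nearly full* if its support is a union of at least $n-18$ complete rows.

A *$q$-level mask*, $q\ge2$, is a random array $\mu$ with values in a set $\Lambda=\{\lambda_0,\dots,\lambda_{q-1}\}$ of $q$ points of the unit circle. Its joint distribution is arbitrary. The object may depend on this distribution, but is fixed before the mask is drawn. Put
$$d_j=\lambda_j-\lambda_0,\qquad V=\operatorname{span}_{\mathbb Q}\{d_1,\dots,d_{q-1}\}.$$

The diffraction pattern, sampled on the standard $(2n-1)\times(2n-1)$ grid, is equivalent to the modulus on $|z|=|w|=1$ of
$$G(z,w)=\sum_{k,l}\mu(k,l)f(k,l)z^kw^l=\sum_l g_l(z)w^l .$$
A *solution* is an object with the same pattern as $f$. It is *false* if it is not of the form $e^{i\theta}f$. We recall the following from [3]; see also [2, Theorem 1].

**Proposition 1.** *If $G$ is irreducible up to a monomial factor, then for every solution $f'$ the array $\mu f'$ is, up to a constant phase, a translate of $\mu f$ or of its conjugate inversion.*

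False solutions will come from the classical device of flipping a zero.

**Lemma 1.** *Let $|\zeta|=1$. Let $c\ne0$ be an array each of whose rows either vanishes, or has no zeros and satisfies $|\arg c(k,l)|<\sigma/2$. For $r>1$ close enough to $1$, the object $f(k,l)=c(k,l)r^{-k}$ has a false solution for every $\mu\in\Lambda^{\mathcal N}$ such that*
$$\sum_k c(k,l)\mu(k,l)\zeta^k=0\quad\text{for all }l. \tag{1}$$
*The same holds for $\sigma=0$ if $\Lambda=\{\pm1\}$, $c\equiv1$ and $\zeta=-1$.*

**Proof.** By (1), $G=(z/r-\zeta)Q(z/r,w)$ for a polynomial $Q$ independent of $r$. Define $f'$ by letting $\mu f'$ have the transform $(z-\zeta/r)Q(z/r,w)$. The two linear factors have equal modulus on $|z|=1$ and are not proportional. The array $f'$ has the same blank rows as $c$, and $f'\to c$ as $r\to1$, uniformly over the finitely many masks. Hence $f'$ lies in the sector for $r$ near $1$. In the last case $f'$ is real, and therefore positive. ∎

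## 3. Difference map

On the zero-padded grid, let $P_o$ be the projection onto the set of objects and $P_m$ the projection onto the arrays with the measured pattern. The Difference Map is
$$\mathcal D=I+\beta\Big[P_o\big((1+\alpha_2)P_m-\alpha_2I\big)-P_m\big((1+\alpha_1)I-\alpha_1P_o\big)\Big],\qquad\beta\ne0 .$$
At a fixed point the two terms in brackets agree. Their common value, the *readout*, is a solution. Conversely, every solution is a fixed point and is its own readout. Thus, for all parameter values,
$$\operatorname{fail}(f):=\mathbb P(\text{some fixed point has a readout not of the form }e^{i\theta}f)$$
is the probability that a false solution exists.

**Remark 1.** The uniqueness in [1] has to be understood in terms of readouts. Let $e$ vanish on $\mathcal N$, and let its masked transform be a real multiple of that of $f$ at every sample. Then $f+\epsilon e$ is a fixed point for small real $\epsilon$. A nonzero $e$ exists once more than $2n^2$ data are nonzero. For the Douglas–Rachford scheme this continuum is described in [5, 6]. Our lower bounds hold under either reading.

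We can now state the main results. Put $\gamma_q=\max(1,q-3/2)$.

**Theorem 1.** *Let $0<\sigma\le\pi$, $n\ge40$ and $2\le t\le n$. For every $q$-level mask there is a rank-2 object, whose support consists of between $t(1-18/n)$ and $t$ complete rows, such that*
$$\operatorname{fail}(f)\ge C^{-qt}(1+n/q)^{-(q-1)t}, \tag{2}$$
*where $C$ depends only on $\sigma$. There is also such an object with*
$$\operatorname{fail}(f)\ge (C'n^{\gamma_q})^{-t}, \tag{3}$$
*where $C'$ depends only on $\sigma$ and $\Lambda$.*

**Theorem 2.** *Let $0\le\sigma<\pi$ and $q\ge2$. There is a set $\Lambda$ of $q$ levels, equal to $\{\pm1\}$ if $q=2$, with the following property. For every $\epsilon>0$ and all large $n$, some mask with these levels satisfies*
$$\operatorname{fail}(f)\le n^{-(\gamma_q-\epsilon)n}$$
*for every nearly full object $f$.*

**Theorem 3.** *Let $0<\sigma<\pi$, and let the mask values be independent and uniform on the $q$-th roots of unity.*

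*(i) Fix $q$. For even $n$, let $\rho_n$ be the probability that an alternating sum of $n$ mask values is zero. Then $\rho_n\asymp n^{-\varphi(q)/2}$, where $\varphi$ is Euler's function. For large even $n$,*
$$\rho_n^{\,n}\le\sup_f\operatorname{fail}(f)\le3n\rho_n^{\,n-1},$$
*the supremum being over objects without zeros. If $q=2$, this also holds for $\sigma=0$.*

*(ii) There are absolute constants $c,n_0>0$ such that, for every prime $q$, every $n\ge n_0$ and every nearly full $f$,*
$$\operatorname{fail}(f)\le\exp\big(-cnq\log(1+n/q)\big).$$

**Remark 2.** With $t=2$, (3) gives objects with $S=2n$ and failure probability at least $cS^{-2\gamma_q}$. With $t=n$ the object is nearly full, so (3) and Theorem 2 match.

**Remark 3.** By (2), a bound $e^{-cn^2}$ for all nearly full objects forces $q\ge c'n$, with $c'>0$ depending on $c$ and $\sigma$. By Theorem 3(ii), a prime $q\in[n,2n]$ gives a bound of this form.

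**Proof of Theorem 1.** We describe each row of the mask by a short record that suffices to arrange (1). We then fit the object to the most likely records.

*Weights.* Let $\tau$ be a nonreal number. The directions of the lattice $\mathbb Z+\tau\mathbb Z$ are dense. So there is a $2\pi$-periodic step function $W=W_1+\tau W_2$, with $W_1,W_2$ integer valued, such that
$$W(x)\ne0,\qquad W(x+\pi)=-W(x),\qquad|\arg(W(x)e^{-ix})|\le\sigma/4 .$$
Take $\theta,\theta'$ uniform on $[0,2\pi)$, independent of each other and of the mask. The angles $x_k=k\theta+\theta'$ are uniform and pairwise independent modulo $2\pi$.

Consider one row $\mu_0,\dots,\mu_{n-1}$ of the mask, and write
$$T=\sum_kW(x_k)\mu_k=\lambda_0\sum_kW(x_k)+\sum_{j=1}^{q-1}d_j(u_j+\tau v_j),$$
where $u_j$ and $v_j$ are the sums of $W_1(x_k)$ and $W_2(x_k)$ over $\{k:\mu_k=\lambda_j\}$. Since $W_1$ and $W_2$ have mean zero, pairwise independence gives $\mathbb E\sum_j(u_j^2+v_j^2)\le Cn$. Thus, given $\theta,\theta'$, the number $T$ is determined by a vector
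$$\mathbf u\in\mathbb Z^d\quad\text{with}\quad\mathbb E|\mathbf u|^2\le Cn. \tag{4}$$
With $\tau=i$ we have $d=2q-2$, and $C$ depends only on $\sigma$.

If $q\ge3$ we may instead take $\tau=d_2/d_1$. This is nonreal, because three points of a circle are not collinear. Then $v_1$ and $u_2$ enter only through $v_1+u_2$, and (4) holds with $d=2q-3$. So $d=2\gamma_q$ is available for every $q$, with $C$ depending on $\sigma$ and $\Lambda$.

*Cancelling $T$.* Put $y_k=\mu_ke^{ix_k}$. If $|y|=1$ and $\Re y\ge0$, then $2\Re y-\Re(y^2)\ge1$. Hence, if $y_0,\dots,y_{m-1}$ lie in a closed half-plane bounded by a line through $0$,
$$2\Big|\sum_{k<m}y_k\Big|+\Big|\sum_{k<m}y_k^2\Big|\ge m .$$
The left side has $L^2$ norm at most $3\sqrt m$, so this event has probability at most $9/m$.

Call the row *blank* if all its $y_k$ lie in such a half-plane. This has probability at most $9/n$. Otherwise let $M$ be the least $m$ for which $y_0,\dots,y_{m-1}$ do not. These numbers generate $\mathbb C$ as a convex cone, so
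$$T+b\,y_k+b'y_{k'}=0\quad\text{for some }k,k'<M\text{ and }b,b'\ge0. \tag{5}$$
The *record* of the row is either "blank" or $(\mathbf u,k,k',\mu_k,\mu_{k'})$.

*Counting records.* Give "blank" the weight $\omega=1$, and any other record the weight
$$\omega=e^{-q|\mathbf u|^2/n}(1+k)^{-2}(1+k')^{-2}.$$
The total weight of all possible records is at most
$$\Omega=1+3q^2\big(1+\sqrt{\pi n/q}\big)^d .$$
By (4) and the tail bound $9/m$, each row satisfies $\mathbb E\log(1/\omega)\le C_1q$.

Consider the first $t$ rows. By Markov's inequality, with probability at least $1/4$ at most $18t/n$ of them are blank and the product of their weights is at least $e^{-4C_1qt}$. No independence between rows is used. Fix $\theta,\theta'$ for which the conditional probability of this event is at least $1/4$.

At most $e^{4C_1qt}\Omega^t$ lists of records have such a product. So one list with at most $18t/n$ blanks has probability at least
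$$\tfrac14e^{-4C_1qt}\Omega^{-t}\ge C^{-qt}(1+n/q)^{-dt/2}. \tag{6}$$

*The object.* For each nonblank record in this list, fix $b,b'$ satisfying (5). This involves only the record and $\theta,\theta'$. In that row let $c(j,l)=W(x_j)e^{-ix_j}$, increased by $b$ at $j=k$ and by $b'$ at $j=k'$. Let all other rows of $c$ vanish.

Every mask that produces the list satisfies (1) with $\zeta=e^{i\theta}$. Lemma 1 and (6) now give (2) and (3). ∎

## 4. Factors of the masked object

For the upper bounds we show that factors other than $z-\zeta$ and $w-\zeta$ are rare. We begin with an inequality of Halász type. The method is that of [12, 13], and the scalar case of (b) for even $s$ is in [14].

Give a rational vector space the discrete topology, and let $d\chi$ be the Haar probability measure on its dual group. For a finitely valued random element $X$, put
$$\rho_s(X)=\int|\mathbb E\chi(X)|^s\,d\chi .$$
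For independent $X_i$, Fourier inversion and Hölder's inequality give
$$\mathbb P(X_1+\dots+X_s=x)\le\prod_i\rho_s(X_i)^{1/s}. \tag{7}$$
Write $\rho_s$ for $\rho_s(X)$ with $X$ uniform on $\Lambda$. For even $s$ this is the probability that an alternating sum of $s$ independent levels vanishes, as in Theorem 3.

**Lemma 2.** *(a) If $X$ is uniform on a list of $Q$ elements whose differences span a rational space of dimension at least $d$, then $\rho_s(X)\le(1+s/Q)^{-d/2}$.*

*(b) Let a finite family $(e_i)$ in a complex vector space contain $s$ disjoint subfamilies, each consisting of $t$ linearly independent vectors. If the $\mu_i$ are independent and uniform on $\Lambda$, then $\mathbb P(\sum\mu_ie_i=x)\le\rho_s^{\,t}$ for every $x$.*

**Proof.** (a) We have $|\mathbb E\chi(X)|^2=1-Q^{-2}\sum_{x,y}(1-\Re\chi(x-y))$. By convexity of the exponential,
$$|\mathbb E\chi(X)|^s\le\frac1Q\sum_y\exp\Big(-\frac s{2Q}\sum_x(1-\Re\chi(x-y))\Big).$$
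For each $y$ keep only $d$ rationally independent differences $x-y$. Their images under $\chi$ are independent and uniform on the circle. Now use
$$\frac1{2\pi}\int_0^{2\pi}e^{-u(1-\cos\phi)}d\phi\le\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{1+u(1-\cos\phi)}=(1+2u)^{-1/2}.$$

(b) Condition on the variables outside the subfamilies. A generic linear map to $\mathbb C^t$ sends each subfamily to a basis. The sum over each subfamily then becomes the image of a uniform element of $\Lambda^t$ under an automorphism of $\mathbb C^t$. Automorphisms preserve $d\chi$, so (7) gives $\rho_s^{\,t}$. ∎

Next we recover factors from the first rows of $G$. Lifting and recombining roots is standard in polynomial factorization [18]. The additional point here is to control repeated roots.

Let $v$ be the valuation on the field of Puiseux series in $w$, and let $\mathcal O=\{v\ge0\}$. Let $G=\sum g_l(z)w^l$ have a rectangular coefficient array, with sides between $2$ and $n$ and nonzero corners. As polynomials in $z$, both $G$ and $\partial_zG$ have all their roots in $\mathcal O$. For an integer $L\ge1$ put
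$$U_L=\{x\in\mathcal O:v(G(x))\ge L\}.$$
Let $Z_L<n$ be the number of roots of $\partial_zG$ in $U_L$, with multiplicity.

**Lemma 3.** *(a) The rows $g_0,\dots,g_{L-1}$ determine $Z_L$. They also determine $Z_L$ pairs $(\zeta_i,\xi_i)$, with $\zeta_i\ne0$, such that $Z_{L+1}\le\#\{i:g_L(\zeta_i)=\xi_i\}$.*

*(b) If $Z_L=0$, then the first $L+m$ rows and the last column determine a list of at most $4^n$ polynomials containing, up to scalars, every factor of $G$ of degree at most $m$ in $w$.*

**Proof.** The set $U_L$ depends only on $G_*=\sum_{l<L}g_lw^l$. For $x\in U_L$ write $G_*(x+y)=\sum c_jy^j$, and put
$$\delta=\max_{j\ge1}\,(L-v(c_j))/j .$$
The leading coefficient is a unit, so $\delta>0$. The polynomial $w^{-L}G_*(x+w^\delta y)$ lies in $\mathcal O[y]$ and has a nonconstant reduction $R(y)$ at $w=0$.

The ball $x+w^\delta\mathcal O$ is the largest closed ball about $x$ contained in $U_L$. Indeed, a polynomial with a coefficient outside $\mathcal O$ takes a value outside $\mathcal O$ at some complex number. Since balls that meet are nested, these maximal balls partition $U_L$.

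On each ball, $F(y)=w^{-L}G(x+w^\delta y)$ has reduction $R(y)+g_L(\zeta)$. Here $\zeta=x(0)$ is a root of $g_0$, and so is nonzero. The roots in $\mathcal O$ of a polynomial with nonzero reduction reduce to the roots of that reduction, with multiplicity. Hence the ball contains $\deg R$ roots of $G$, and the roots of $\partial_zG$ in it correspond to the roots $y_i$ of $R'$. Such a root can lie in $U_{L+1}$ only if $g_L(\zeta)=-R(y_i)$. This proves (a).

If $Z_L=0$, every $R$ is linear. Each ball then contains exactly one root $x_i$ of $G$, and $v(F(y)-F(y'))=v(y-y')$ on $\mathcal O$. Let $\tilde G$ have the same first $L+m$ rows, and let $\tilde x_i$ be its root in the same ball. Then $v(G(\tilde x_i))\ge L+m$, so
$$v(x_i-\tilde x_i)\ge m+\delta>m .$$

Up to a scalar, a factor of $G$ equals $c(w)\prod_{i\in J}(z-x_i)$, where $c$ divides the polynomial formed by the last column and $c(0)=1$. There are at most $4^n$ pairs $(c,J)$, and each determines the factor through order $w^m$. This proves (b). ∎

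Call a coefficient *active* if it is a fixed nonzero number times an independent uniform element of $\Lambda$.

**Proposition 2.** *Let $s$ be an integer with $1\le s<n/15$. Let $G$ have an $n_1\times n_2$ coefficient array with nonzero corners, where $n-s\le n_1,n_2\le n$. Suppose that every coefficient is active or fixed, and that all but $s$ rows and all but $s$ columns contain at most $s$ fixed coefficients. Then*
$$\mathbb P(G\text{ is reducible and has no factor }z-\zeta\text{ or }w-\zeta)\le5n^54^n\rho_s^{\,2n-30s}.$$

**Proof.** Call a row or column *regular* if it has at most $s$ fixed coefficients. By reflecting and transposing the array, define $Z_L$ for each of its four sides. Let $\mathcal B_L$ be the event that all four are positive, with $\mathcal B_0$ the sure event. It depends only on the frame of width $L$.

Put $L_0=\lfloor n/2\rfloor-5s$ and let $L\le L_0$. Expose the frame line by line, one side after another. Each regular line has at least $s$ active coefficients not yet exposed. By Lemmas 2(b) and 3(a), each regular line after the first line of a side multiplies the expectation of $Z$ by at most $\rho_s$. Hence
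$$\mathbb P(\mathcal B_L)\le n^4\rho_s^{\,4(L-1-s)}. \tag{8}$$
In particular, $\mathbb P(\mathcal B_{L_0})\le n^4\rho_s^{\,2n-30s}$.

Outside $\mathcal B_{L_0}$, there are an $L\le L_0$ and a side such that $\mathcal B_{L-1}$ holds and $Z_L=0$ on that side. This leaves at most $2n$ choices. Fix one, taking the side to be the bottom.

On the event in the proposition, $G$ has a nonconstant factor $h$ with $\deg_wh\le m_0=\lfloor(n_2-1)/2\rfloor$. The Newton polygon of $h$ is a Minkowski summand of a rectangle, and so is a rectangle. Both its sides are positive, since $h$ has no factor $z-\zeta$ or $w-\zeta$.

*Case $\deg_wh\ge2$.* Expose the first $L+m_0$ rows and the last column. By Lemma 3(b) there are at most $4^n$ candidates for $h$. At least $4s$ rows remain, and they include $s$ disjoint pairs of adjacent regular rows. The monomials of two adjacent rows are linearly independent modulo $h$. By Lemma 2(b), applied in $\mathbb C[z,w]/(h)$, each candidate divides $G$ with conditional probability at most $\rho_s^{\,2n-4s-2}$.

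*Case $\deg_wh=1$.* Expose the frame of width $L+1$, which again leaves at most $4^n$ candidates. In the remaining rectangle, let $l_1<\dots<l_s$ be the first regular rows and $k_1<\dots<k_s$ the first regular columns. Within that rectangle form the disjoint hooks
$$H_j=\{(k,l_j):k\ge k_j\}\cup\{(k_j,l):l\ge l_j\}.$$
Each has at least $2n-4L-8s-4$ active coefficients.

A nonzero multiple of $h$ occupies at least two rows and has at least two terms in its top row. It therefore cannot be supported on a hook, so the monomials of a hook are independent modulo $h$. By Lemma 2(b), and (8) for $\mathcal B_{L-1}$, this case has probability at most
$$n^4\rho_s^{\,4(L-2-s)}\cdot4^n\rho_s^{\,2n-4L-8s-4}=n^44^n\rho_s^{\,2n-12s-12}.$$

Adding the bounds proves the proposition. ∎

It remains to exclude translates and twins. We follow the pairing argument of [2].

**Lemma 4.** *Suppose that no closed arc of length $\sigma$ contains more than $2/3$ of the levels. Let at least $3n^2/4$ mask values be independent and uniform, and the others fixed. For nearly full $f$ and $n\ge n_0$, a false solution of the form in Proposition 1 exists with probability at most $e^{-cn^2}$, where $c,n_0>0$ are absolute.*

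**Proof.** Such a solution comes from a nonzero translation or a point reflection $\iota$ that maps the support into $\mathcal N$. There are at most $2n^2$ such maps.

For each, at least $n^2/2$ support points $x$ have $\iota x\ne x$ and $\mu(\iota x)$ uniform. Among them choose $u\ge n^2/6$ points for which the pairs $\{x,\iota x\}$ are disjoint. Condition on all mask values except these $\mu(\iota x)$. The phase of the proposed solution at $\iota x$ is then $\theta-\arg\mu(\iota x)$ plus a known constant.

If some $\theta$ puts all $u$ phases in the sector, decrease $\theta$ until one of them reaches the lower edge. Given that pixel and its value, each other phase lies in the sector with probability at most $2/3$, independently. So the probability for $\iota$ is at most $u(2/3)^{u-1}$. ∎

For $\sigma<\pi$ the arc condition holds for the $q$-th roots of unity, since $\lceil q/2\rceil\le2q/3$. It also holds for every level set sufficiently near them.

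## 5. Optimal and independent masks

**Proof of Theorem 2.** *The levels.* For $q=2$ take $\Lambda=\{\pm1\}$. For $q\ge3$ take algebraically independent points of the circle, so near the $q$-th roots of unity that Lemma 4 applies. Then $\dim V=q-1$, and
$$\dim_{\mathbb Q}(V+\tau V)\ge2\gamma_q\quad\text{for all }\tau\in\mathbb C\setminus\mathbb Q. \tag{9}$$
This is clear for $q=2$. For $q\ge3$, suppose $\tau=A/B=A'/B'$ with $A,B,A',B'$ nonzero rational linear forms in the $d_j$. Unique factorization in $AB'=A'B$ shows that $A'$ is a rational multiple of $A$. Hence $\dim(V\cap\tau V)\le1$.

*The mask.* Let $I=[-\sigma/2,\sigma/2]$. Since $\sigma<\pi$, there is a real trigonometric polynomial $\psi$ of mean $1$ with $\psi\le0$ on $I\cup(I+\pi)$. Put $D=(\deg\psi)!$ and fix $0<\eta<1/100$.

Give each row and each column a *palette*, which is an independent, uniformly random probability vector on $\Lambda$. Label the pixels independently: R with probability $\eta$, C with probability $\eta$, and no label otherwise. Given palettes and labels, draw the values $\mu(k,l)$ independently:

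- from the palette of row $l$, if the label is R and $D\mid k$;
- from the palette of column $k$, if the label is C and $D\mid l$;
- uniformly from $\Lambda$ otherwise. We call these pixels *uniform*.

We claim that for every $\zeta\ne0$ and every nonblank row, conditionally on the column palettes,
$$\mathbb P\Big(\sum_ka_k\mu(k,l)=0\Big)\le Cn^{-\gamma_q},\qquad a_k=f(k,l)\zeta^k. \tag{10}$$
Here $C$ depends only on $\sigma,q,\eta$. The proof allows 18 of the weights $a_k$ to vanish, so it also applies to columns.

We shall use the bound $\mathbb E(1+u)^{-d}\le C_d(1+\mathbb Eu)^{-d}$ for a sum $u$ of independent indicators, which follows from Chernoff's inequality. Divide the nonzero weights into classes modulo $\mathbb Q^*$. Let $\epsilon_0>0$ be small, depending only on $\sigma$.

*First suppose that no class has more than $(1-\epsilon_0)n$ members.* A maximal family of disjoint pairs of weights from different classes then has at least $(\epsilon_0n-18)/2$ pairs. Each pair consists of two uniform pixels with probability at least $1/2$, independently. If $u$ pairs do, then (7), (9) and Lemma 2(a) bound the conditional probability in (10) by $(1+u/q^2)^{-\gamma_q}$. Averaging gives (10).

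*Now suppose that a class $J$ has more than $(1-\epsilon_0)n$ members.* Rescale so that its weights are rational. We first show that they all have the same sign on $J\cap D\mathbb Z$.

Let $\theta=\arg\zeta$. For some $\theta'$ and all $k\in J$, the angle $k\theta+\theta'$ lies in $I$ if $a_k>0$ and in $I+\pi$ if $a_k<0$. Hence
$$\sum_{k<n}\psi(k\theta+\theta')\le\epsilon_0n\max\psi\le n/2 .$$
Since $\psi$ has mean $1$, some $1\le m\le\deg\psi$ satisfies $|\sum_{k<n}e^{imk\theta}|\ge cn$. So $D\theta$ is within $C_2/n$ of $2\pi\mathbb Z$, with $C_2$ independent of $\epsilon_0$. The angles at successive elements of $J\cap D\mathbb Z$ therefore differ by at most $C_2(\epsilon_0+1/n)$ modulo $2\pi$. This is less than $\pi-\sigma$, so the sign cannot change.

We need two facts about a uniform palette $p$.

First, let $u'$ pixels be drawn from $p$ and carry rational weights of one sign. Their weighted sum takes any given value with probability at most
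$$\binom{u'+q-1}{q-1}^{-1}. \tag{11}$$
This is the chain argument of Sperner theory [15, 16]. The vector of level counts is uniform among its $\binom{u'+q-1}{q-1}$ possible values. So we may order the pixels at random and assign the levels in consecutive runs with these lengths. As the $d_j$ are rationally independent, the sum determines the total weight of each level. For a given ordering, these totals determine the counts.

Second, for words $y$ of a fixed length $j'\le j$,
$$\sum_y\max_p\mathbb P(y\mid p)\le C(1+j)^{(q-1)/2}. \tag{12}$$
This is Shtarkov's sum [17]. By Stirling's formula, the words with counts $c_0,\dots,c_{q-1}$ contribute at most $C\sqrt{1+j'}\prod_i(1+c_i)^{-1/2}$. The largest count cancels the square root, and summing over the others gives (12).

Let $j$ be the number of nonzero weights outside $J$, and let $u$ of them sit at uniform pixels. Let $u'$ be the number of pixels in $J$ drawn from the row palette. Condition on the labels, on the pixels drawn from column palettes, and on the uniform pixels in $J$. Let $y$ denote the word of row-palette values at the nonzero weights outside $J$.

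Modulo $V$, the pixels in $J$ contribute a constant to the sum in (10). By (9), for each nonzero weight $a_k$ outside $J$, the image of $a_kV$ in $\mathbb C/V$ has dimension at least $2\gamma_q-q+1$. So for each $y$, the $u$ uniform pixels satisfy the equation modulo $V$ with probability at most
$$(1+u/q)^{-\gamma_q+(q-1)/2}.$$

These $u$ pixels are independent of the palette. For any values of them, the probability that $y$ occurs and that the remaining $u'$ pixels complete the equation is at most $\max_p\mathbb P(y\mid p)$ times (11). Summing over $y$ with (12) bounds the conditional probability by
$$C(1+j)^{(q-1)/2}(1+u)^{-\gamma_q+(q-1)/2}(1+u')^{-(q-1)} .$$
The counts $u$ and $u'$ are independent, with $\mathbb Eu\ge j/2$ and, for $\epsilon_0<1/(2D)$, $\mathbb Eu'\ge\eta n/(2D)$. Averaging gives $C(1+j)^{q-1-\gamma_q}n^{-(q-1)}$. Since $j<n$ and $\gamma_q\le q-1$, this proves (10).

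*Conclusion.* Remove the blank rows at the top and bottom of $G$, so that its corners are nonzero. Given the column palettes, the rows are independent. The first row has fewer than $n$ roots. So by (10), a factor $z-\zeta$ occurs with probability at most $n(Cn^{-\gamma_q})^{n-19}$. The same bound holds for a factor $w-\zeta$.

By Chernoff's inequality, with probability $1-e^{-cn^2}$ at most $3\eta n$ rows and $3\eta n$ columns contain more than $3\eta n$ labelled pixels. Condition on such labels and on all nonuniform pixels. Proposition 2, with $s=\lceil3\eta n\rceil+18$, and Lemma 2(a) bound the probability of any other factorization by
$$n^{-(q-1)(1-45\eta-o(1))n}.$$
Proposition 1 and Lemma 4 cover irreducible $G$. Since $q-1\ge\gamma_q$, taking $\eta$ small completes the proof. ∎

**Proof of Theorem 3.** Here $V$ is the $q$-th cyclotomic field, of dimension $\varphi(q)$. Lemma 2(a) gives $\rho_s\le(1+s/q)^{-\varphi(q)/2}$. By Chebyshev's inequality, a sum of $n/2$ levels lies with probability at least $1/2$ in a set of $O_q(n^{\varphi(q)/2})$ points. The Cauchy–Schwarz inequality then gives the matching lower bound on $\rho_n$.

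With $c\equiv1$ and $\zeta=-1$, condition (1) has probability $\rho_n^{\,n}$. Lemma 1 gives the lower bound in (i).

For an object without zeros, Lemma 2(b) bounds the probability of a factor $z-\zeta$ or $w-\zeta$ by $2n\rho_n^{\,n-1}$. For a nearly full object the bound is $2n\rho_{n-18}^{\,n-19}$. With $s=\lfloor n/60\rfloor$, Propositions 1 and 2 and Lemma 4 bound all other failures by
$$5n^54^n\rho_s^{\,3n/2}+e^{-cn^2}. \tag{13}$$
For fixed $q$ this is $o(\rho_n^{\,n})$, which proves (i).

For (ii), use $\varphi(q)\ge q/2$ for prime $q$, together with
$$\log(1+s/q)\ge\tfrac sn\log(1+n/q),\qquad\log n\le q\log(1+n/q)\le n. \qquad∎$$

**Remark 4.** The proof of the lower bound in (i) applies to independent pixels with any common distribution on $q$ levels. For $\sigma>0$ and even $n$ it gives a failure probability of at least $(c_qn^{-(q-1)/2})^n$. Since $(q-1)/2<\gamma_q$, no such mask attains the optimal exponent.

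**Corollary 1.** *As $n\to\infty$ through even integers, the polynomial $\sum_{0\le k,l<n}\pm z^kw^l$ with independent fair signs is reducible, over $\mathbb C$ or over $\mathbb Q$, with probability*
$$\big(4e^{-1/4}+o(1)\big)\Big(\frac2{\pi n}\Big)^{n/2}.$$

**Proof.** Each of $z\pm1$ and $w\pm1$ is a factor with probability $\rho_n^{\,n}$, where $\rho_n=2^{-n}\binom n{n/2}$.

Any two of them occur together with probability $o(\rho_n^{\,n})$. For $z^2-1$ and $w^2-1$ the probability is at most $\rho_{n/2}^{\,2n}$. For $(z\pm1)(w\pm1)$, the hook argument of Proposition 2 with $s=\lfloor n/4\rfloor$ hooks gives $\rho_s^{\,2n-2s}$.

A root $\zeta\ne\pm1$ of the first row is not rational. Pairing consecutive terms, (7) and Lemma 2(a) show that each further row vanishes at $\zeta$ with probability at most $8/n$. The same holds for columns, so other linear factors in one variable are negligible. The remaining factorizations are covered by (13). Stirling's formula for $4\rho_n^{\,n}$ finishes the proof. ∎

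## 6. Conclusions

For sectors of positive opening, the exponential guarantee of [1] cannot be extended to masks with a bounded number of phase levels, however they are designed. For nearly full $n\times n$ objects and $0<\sigma<\pi$, the best possible failure probability has logarithm $-(\gamma_q+o(1))\,n\log n$. Recovering a logarithm of order $-n^2$ takes order $n$ levels.

Design nevertheless matters. With binary masks, correlating the pixels improves the worst case from $n^{-(1/2+o(1))n}$ to $n^{-(1+o(1))n}$.

Our upper bounds cover only nearly full supports. Theorem 1 uses the interior of the sector, so the best quantized mask under the positivity constraint $\sigma=0$ is not determined here.
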